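# Loss of Stability: Entropy and the Existence of Equilibria in Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A federated learning collaboration is stable if every agent meets her learning target and no agent could still meet it with fewer samples. Stable collaborations can fail to exist when samples are indivisible. We ask how existence depends on the loss in which the targets are stated. For Bayesian learning with fixed marginal distributions, we prove that a stable equilibrium always exists if and only if the loss has the Bayes risk of cross-entropy, up to scale. For every other loss, the best approximation to stability that can be guaranteed is exactly the multiplicative distortion between its Bayes risk and Shannon entropy. Below this threshold, deciding existence is NP-hard.

For binary classification with error target $\epsilon$, the best approximation factor is $(\frac12+o(1))\log_2(1/\epsilon)$. A server can restore exact stability by randomizing its predictions, and we give a rule that does so with asymptotically the least possible increase in error.

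## 1 Introduction

Federated learning lets agents with related tasks divide the work of collecting data. Such an arrangement lasts only while each agent has a reason to do her share. Blum, Haghtalab, Phillips and Shao (2021) formalized this requirement as a *stable equilibrium*. They proved that one exists when contributions are real numbers and utilities are well-behaved. They also gave a problem with integer contributions that has none.

We study integer contributions in the standard Bayesian setting, which includes their random coverage example. The agents' marginal distributions are fixed, the target function is drawn from a known prior, and the server predicts optimally. The agents could state their targets in classification error, squared error, cross-entropy or any other loss. This leads to our question:

> *Which losses guarantee that a stable equilibrium exists, and how close to stable can a collaboration be made under the others?*

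Call a collaboration *$\alpha$-stable* if every agent has risk at most her tolerance $\epsilon_i$, and any reduction of her contribution leaves her with risk above $\epsilon_i/\alpha$. Exact stability is the case $\alpha=1$.

**Existence of Equilibria.** Let $L$ be the Bayes risk of the loss and $H$ be Shannon entropy, both as functions of the label distribution. In Section 3 we prove that every problem has an $\alpha$-stable equilibrium if and only if
$$\alpha\ \ge\ \kappa:=\frac{\sup L/H}{\inf L/H}.$$
Thus cross-entropy guarantees exact equilibria, and essentially no other loss does. We also obtain exact integer equilibria for every random coverage problem.

**Bounds for Classification Error.** Classification error has $\kappa=\infty$, so no constant factor suffices. Section 4 shows that the optimal factor at tolerance $\epsilon$ is $(\frac12+o(1))\log_2(1/\epsilon)$. It also determines, to leading order, how much accuracy an arbitrary learner must give up to guarantee exact equilibria.

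**Structural and Algorithmic Properties.** Section 5 shows that three agents suffice to rule out exact equilibria whenever $\kappa>1$. For $\alpha>\kappa$, simple dynamics reach an $\alpha$-stable equilibrium. For $\alpha<\kappa$, it is NP-hard to distinguish problems with an exact equilibrium from problems with no $\alpha$-stable one.

### 1.1 Related Work

The closest results are the counterexample of Blum et al. (2021) and that of Procaccia, Shao and Shapira (2025), who study worst-case empirical risk minimization with PAC targets. Both concern exact equilibria under classification error. Our lower bounds cover every loss, rule out approximate equilibria, and have matching upper bounds.

Existence theorems for other data contribution games mostly use real-valued strategies (Gast et al., 2020; Karimireddy et al., 2022; Huang et al., 2023). Hakim et al. (2026) obtain integer equilibria in a different game, where a mechanism governs the exchange of data. Haghtalab et al. (2024) study the efficiency of stable collaboration with linear utilities.

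Our existence proof is a potential argument in the sense of Monderer and Shapley (1996). It uses the familiar fact that Bayesian information gains telescope. Haussler et al. (1994) used this fact, and the entropy–error inequalities in our Section 4, to bound learning curves. Characterizations of when pure equilibria are guaranteed are known for congestion games (Harks and Klimm, 2012) and cost sharing (Gopalakrishnan et al., 2014).

Entropy and cross-entropy have axiomatic characterizations through the chain rule (Tverberg, 1958) and data processing (Jiao et al., 2015). Ours is game theoretic, and it gives an exact operational meaning to the distance of a loss from cross-entropy.

Our reduction from 3SAT follows the pattern of those for graph kernels (Chvátal, 1973) and directed public goods games (Papadimitriou and Peng, 2021). In those models, one-way influence is part of the input. Here it has to be built from correlations between labels, even though mutual information is symmetric.

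## 2 Problem Formulation

A small case conveys the question. Suppose each agent holds one random bit, and the bits are correlated. A stable equilibrium is then a set of bits that predicts every bit with error at most $\epsilon$, while no member of the set is predicted that well by the other members. If the bits are parities of fair coins and $\epsilon<1/2$, any linear basis is such a set. We will see that a general family of bits need not contain one, even approximately.

### 2.1 The General Framework

Fix a label set $\mathcal Y=\{0,\dots,c-1\}$ with $c\ge2$. A loss $\ell(\hat y,y)\in[0,\infty]$, with predictions $\hat y$ in an arbitrary set, has *Bayes risk*
$$L(p)=\inf_{\hat y}\ \mathbb E_{y\sim p}\,\ell(\hat y,y).$$
Throughout, we assume that $L$ vanishes at point masses and that its value $\lambda$ at the uniform distribution satisfies $0<\lambda<\infty$. The function $L$ is concave and $0\le L\le c\lambda$. In particular, it is continuous on the relative interior of each face of the simplex.

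For a random label $U$, let $L(U)$ be the value of $L$ at its law. Let $L(U\mid V)$ be the expected value of $L$ at the conditional law of $U$ given $V$. By concavity, further conditioning cannot increase this quantity.

A *problem* consists of a finite domain $\mathcal X$, a prior on target functions $f:\mathcal X\to\mathcal Y$, and $k$ agents. Agent $i$ has a fixed distribution $\mathcal D_i$ on $\mathcal X$ and a tolerance $\epsilon_i>0$. Under a profile $\theta\in\{0,1,2,\dots\}^k$, she draws $\theta_i$ points from $\mathcal D_i$. All draws are independent of each other and of $f$. The server receives the pooled labeled sample $S_\theta$, and agent $i$'s risk is
$$R_i(\theta)=L\big(f(x)\mid x,S_\theta\big),$$
where $x\sim\mathcal D_i$ is a fresh point. Each risk is non-increasing in every coordinate of $\theta$. We write $e_i$ for the $i$-th unit vector.

**Definition 1 ($\alpha$-stable equilibrium).** A profile $\theta$ is *feasible* if $R_i(\theta)\le\epsilon_i$ for all $i$. For $\alpha\ge1$, a feasible profile is *$\alpha$-stable* if $R_i(\theta-e_i)>\epsilon_i/\alpha$ whenever $\theta_i\ge1$.

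By monotonicity, the same inequality then holds for every larger reduction. So a 1-stable profile is exactly a stable equilibrium in the sense of Blum et al. (2021), and we call it *stable*.

The marginals must be fixed for our positive results to hold. In the counterexample of Blum et al., they are random and reveal other agents' labels. Every posterior there is a point mass or uniform, so that example applies to every binary loss.

### 2.2 Canonical Examples and Settings

Logarithms are in base 2, and $h$ is the binary entropy function.

**Cross-Entropy.** Predictions are distributions and $\ell(\hat y,y)=-\log\hat y(y)$. Here $L=H$, and we write $R_i^H$ for the risks.

**Classification Error.** With binary labels and the 0–1 loss, $L(p)=\min\{p,1-p\}$ and $\lambda=1/2$.

**Linear Targets.** The labels are binary and $f$ is uniform on a linear subspace of $\mathbb F_2^{\mathcal X}$. Random coverage is the case of the whole space with the 0–1 loss.

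## 3 Existence of Equilibria

Existence is governed by one number attached to the loss.

**Definition 2 (Distortion).** Let $a$ and $b$ be the infimum and supremum of $L(p)/H(p)$ over all $p$ other than point masses. The *distortion* of the loss is $\kappa=b/a$, with $\kappa=\infty$ if $a=0$ or $b=\infty$.

**Theorem 1.** *If $\kappa<\infty$, every problem has a $\kappa$-stable equilibrium. In particular, every problem has a stable equilibrium under cross-entropy.*

This factor is optimal for every loss.

**Theorem 2.** *For every loss and every $1\le\alpha<\kappa$, some problem has no $\alpha$-stable equilibrium. This holds even with equal tolerances and with every $\mathcal D_i$ a point mass.*

### 3.1 How Distorted Are the Canonical Examples?

We have $\kappa=1$ exactly when $L$ is a multiple of $H$. For binary labels, the ratio $\min\{p,1-p\}/h(p)$ ranges over $(0,1/2]$. Hence cross-entropy plus $t$ times the 0–1 loss has $\kappa=1+t/2$.

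The 0–1, hinge, squared and exponential losses have Bayes risks $\min\{p,1-p\}$, $2\min\{p,1-p\}$, $p(1-p)$ and $2\sqrt{p(1-p)}$, respectively. Letting $p\to0$ shows that all four have $\kappa=\infty$.

Particular priors can behave better. With linear targets, the posterior of each label is a point mass or uniform, so $R_i=\lambda R_i^H$. Theorem 1 gives the following.

**Corollary 1.** *Every problem with linear targets has a stable equilibrium under every loss. In particular, random coverage always has a stable equilibrium with integer contributions.*

### 3.2 Proof of Theorem 1

Say that $L$ *obeys the chain rule* if every pair of random labels satisfies
$$L(U)+L(V\mid U)=L(V)+L(U\mid V).\tag{1}$$
Shannon entropy obeys it, since both sides equal $H(U,V)$.

**Lemma 1.** *If $L$ obeys the chain rule, every problem has a stable equilibrium.*

*Proof.* For a sequence of points, let
$$\psi(x_1,\dots,x_n)=\sum_{t=1}^nL\big(f(x_t)\mid f(x_1),\dots,f(x_{t-1})\big).$$
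Applying (1) conditionally on the earlier labels shows that swapping two adjacent points preserves $\psi$. So $\psi$ is symmetric. A repeated point adds zero, so $0\le\psi\le c\lambda|\mathcal X|$.

Let $\Psi(\theta)$ be the expectation of $\psi$ over the points drawn under $\theta$. By symmetry, an additional point of agent $i$ may be placed last. As the points are independent of $f$,
$$\Psi(\theta+e_i)-\Psi(\theta)=R_i(\theta).\tag{2}$$
Since $\Psi$ is bounded, the function $\Psi(\theta)-\sum_i\epsilon_i\theta_i$ attains its maximum. Take a maximizer $\theta$ with the fewest samples. Comparing it with $\theta+e_i$ gives $R_i(\theta)\le\epsilon_i$. If $\theta_i\ge1$, the profile $\theta-e_i$ has a strictly smaller value, which gives $R_i(\theta-e_i)>\epsilon_i$. ∎

To prove Theorem 1, apply Lemma 1 to cross-entropy with tolerances $\epsilon_i/b$. Since $aR_i^H\le R_i\le bR_i^H$, the resulting profile is feasible. Every contributor also has $R_i(\theta-e_i)>a\epsilon_i/b=\epsilon_i/\kappa$. ∎

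### 3.3 Proof of Theorem 2

When $\kappa>1$, the same information can be written in two ways that incur different total losses. We use this to make one group of agents depend on another much more than the reverse. We then connect four such groups so that no pattern of contributions is stable.

**Definition 3 (Converter).** A *converter* of length $m$ is a pair of random vectors $Z,E\in\mathcal Y^m$, where $Z$ has rational probabilities and $E$ is a function of $Z$. Its input and output losses are
$$L_{\rm in}=\sum_jL(Z_j),\qquad L_{\rm out}=\sum_jL(E_j\mid E_{-j}).$$

Under cross-entropy, $L_{\rm out}\le H(E)\le H(Z)\le L_{\rm in}$. Other losses allow a gain.

**Lemma 2.** *If $1\le\alpha<\kappa$, there is a converter with $L_{\rm out}>\alpha L_{\rm in}$ whose length $m\ge c$ is a power of $c$.*

We defer the proof to Appendix A. It recodes a source with little loss per bit into a source with much loss per bit.

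A *network* is a loopless graph with directed *arcs* and undirected *edges*, in which each vertex has at most one outgoing arc. Arcs and edges are both called *links*. A vertex $u$ is a *supplier* of $v$ if $u\to v$ is an arc or $\{u,v\}$ is an edge. A *kernel* is a vertex set $K$ such that $v\in K$ if and only if $v$ has no supplier in $K$.

Each vertex $v$ will own a block $B_v$ of $m$ agents. In a given profile, $v$ is *full* if all these agents contribute and *empty* if none does.

**Lemma 3.** *Let $\alpha\ge1$. Take a converter whose length $m\ge c$ is a power of $c$, and a network with $n_{\rm arc}$ arcs and $n_{\rm edge}\ge1$ edges. Let $w,w',\epsilon>0$, where $w$ and $w'$ have finite base-$c$ expansions, and suppose that*
$$n_{\rm arc}w+n_{\rm edge}w'\le1,\qquad \alpha wL_{\rm in}\le\epsilon m<\min\{wL_{\rm out},\,w'\lambda\}.\tag{3}$$
*Then there is a problem with point-mass agents and common tolerance $\epsilon$ in which every $\alpha$-stable equilibrium obeys three rules.*

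1. *Every edge has a full endpoint.*
2. *If $u\to v$ is an arc and $u$ is empty, then $v$ is full.*
3. *If all suppliers of $v$ are full, then $v$ is empty.*

*If the network has a kernel, this problem has a stable equilibrium.*

*Proof.* Each agent's distribution is a point mass on her own point, and we identify the agent with that point. Let $B_v=\{v\}\times\mathbb Z_m$, and index the converter's coordinates by $\mathbb Z_m$.

*The prior.* A random variable $\omega$ selects at most one link, together with an independent uniform shift $s\in\mathbb Z_m$. Each arc is selected with probability $w$ and each edge with probability $w'$. The blocks are then labeled using fresh randomness.

- If the arc $u\to v$ is selected, draw $(Z,E)$. Set $f(u,j)=Z_{j+s}$ and $f(v,j)=E_{j+s}$.
- If the edge $\{u,v\}$ is selected, with its endpoints in a fixed order, draw $W$ uniformly from $\mathcal Y^m$. Set $f(u,j)=W_j$ and $f(v,j)=W_{j+s}$.

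All other block labels are 0.

*Revealing $\omega$.* We add agents who are forced to disclose $\omega$. By the assumptions on $w,w'$ and $m$, we can write $\omega$ as a function of finitely many independent uniform digits in $\mathcal Y$. For each digit, add three *seed agents* with independent uniform labels. Define the digit to be the repeated value among their labels if there is one, and the first label otherwise. This rule commutes with permutations of $\mathcal Y$, so the digit is uniform.

With probability $1/c$, a seed agent's two partners have the same label. On this event her label does not affect $\omega$, so it is uniform given all other labels. Without her own sample, her risk is therefore at least
$$\lambda/c\ \ge\ w'\lambda/m\ >\ \epsilon.$$
Hence all seed agents contribute in every feasible profile, and the server knows $\omega$.

*The three rules.* Consider an $\alpha$-stable profile $\theta$. No agent contributes two or more samples, since she would have risk zero after dropping one. Let $T$ be the set of contributing block agents. For $i=(v,j)$, let $r_i$ be her risk given the labels of the seeds and of $T\setminus\{i\}$.

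If $i\notin T$ then $r_i=R_i(\theta)$, and if $i\in T$ then $r_i=R_i(\theta-e_i)$. So $r_i>\epsilon$ forces $i\in T$, and $r_i\le\epsilon/\alpha$ forces $i\notin T$. Since $\omega$ is known, $r_i$ is the average over $\omega$ of her conditional risks. The following estimates hold for every $i\in B_v$ and give the three rules in order.

1. Suppose $\{u,v\}$ is an edge and some $i'\in B_u$ is not in $T$. With probability $w'/m$, the variable $\omega$ selects this edge and the shift that matches $i$ with $i'$. Then $f(i)$ is uniform given the observed labels. So $r_i\ge w'\lambda/m>\epsilon$.

2. Suppose $u\to v$ is an arc and $u$ is empty. When this arc is selected, $f(i)=E_{j+s}$, and the only informative labels observed are other coordinates of $E$. Averaging over $s$ gives $r_i\ge wL_{\rm out}/m>\epsilon$.

3. Suppose all suppliers of $v$ are full. Then $f(i)$ is determined unless $\omega$ selects an arc leaving $v$, because $E$ is a function of $Z$. There is at most one such arc, and on it the conditional risk is at most $L(Z_{j+s})$. So $r_i\le wL_{\rm in}/m\le\epsilon/\alpha$.

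*Kernels.* Given a kernel $K$, let the seeds and the blocks outside $K$ contribute one sample per agent. The three estimates apply to this profile too. Contributors have risk zero, and all other agents have risk at most $\epsilon$ by the third estimate. Every vertex outside $K$ has an empty supplier, so its agents cannot withdraw, by the first or second estimate. The seeds cannot withdraw either. The profile is therefore stable. ∎

**Choosing the parameters.** With the converter of Lemma 2, condition (3) can be met for any network. Fix an integer $d\ge0$ with $c^{-d}L_{\rm out}\le\lambda$, and a rational $\eta$ with $\alpha L_{\rm in}<\eta<L_{\rm out}$. Let $N$ be the least power of $c$ that is at least the number of links. Then (3) holds with
$$w'=1/N,\qquad w=c^{-d}/N,\qquad\epsilon=w\eta/m.\tag{4}$$

**The square.** Consider the network on $\mathbb Z_4$ with arcs $v\to v+1$ and edges $\{0,2\}$ and $\{1,3\}$. The suppliers of $v$ are $v-1$ and $v-2$. Suppose a profile obeys the three rules.

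By Rule 1, some even vertex and some odd vertex are full. They are consecutive, so call them $v-1$ and $v$. By Rule 3, $v+1$ is empty. By Rule 2, $v+2$ is full. Since $v+2=v-2$, both suppliers of $v$ are now full, and Rule 3 makes $v$ empty. This is a contradiction.

So the problem that Lemma 3 builds from the square has no $\alpha$-stable equilibrium, which proves Theorem 2. ∎

## 4 Quantitative Bounds for Classification Error

In this section the labels are binary and $R_i$ is the Bayes classification error. Let $\alpha^*(\epsilon)$ be the infimum of all $\alpha\ge1$ such that every problem with common tolerance $\epsilon$ has an $\alpha$-stable equilibrium. Let $h^{-1}$ be the inverse of $h$ on $[0,1/2]$.

**Theorem 3.** *For $0<\epsilon<1/2$,*
$$\frac12\log\frac1\epsilon-2\ \le\ \alpha^*(\epsilon)\ \le\ \frac{\epsilon}{h^{-1}(2\epsilon)}.$$
*In particular, $\alpha^*(\epsilon)=\frac12\log\frac1\epsilon+O(\log\log\frac1\epsilon)$ as $\epsilon\to0$.*

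*Proof.* The inequality $2\min\{p,1-p\}\le h(p)$ and the concavity of $h$ give the classical bounds
$$2R_i\le R_i^H\le h(R_i).$$
Take a stable equilibrium for cross-entropy with tolerance $2\epsilon$. Then $R_i(\theta)\le\epsilon$ for all $i$, and every contributor has $R_i(\theta-e_i)>\delta$, where $\delta=h^{-1}(2\epsilon)$. This proves the upper bound. For its asymptotics, note that $\bar\alpha=\epsilon/\delta$ satisfies
$$\bar\alpha=\frac{h(\delta)}{2\delta}\le\frac12\log\frac e\delta=\frac12\log\frac{e\bar\alpha}\epsilon .$$

For the lower bound, let $1\le\alpha<\frac12\log(1/\epsilon)-2$. Choose $m=2^r$ with $1/16\le\epsilon m<1/8$, so that $r\ge\log(1/\epsilon)-4>2\alpha$. Let $Z\in\{0,1\}^m$ have a single 1 in a uniformly random position. Let $E$ consist of the $r$ binary digits of that position, padded with zeros. These digits are independent fair bits, so this converter has
$$L_{\rm in}=1,\qquad L_{\rm out}=r/2.$$
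Take $w'=1/4$ and a dyadic rational $w$ with $2\epsilon m/r<w<\epsilon m/\alpha$. Then $w<1/8$, so $4w+2w'<1$. Also $w'\lambda=1/8>\epsilon m$. Thus (3) holds for the square, and the resulting problem has no $\alpha$-stable equilibrium. ∎

Approximate stability for the Bayes predictor also governs exact stability for other predictors. A *learner* is any randomized rule that maps the pooled sample and a test point to a label. It may depend on the whole problem. Write $R_i'(\theta)$ for its error.

The learner has *guarantee* $\phi$, a non-decreasing function on $[0,1/2]$, if $R_i'(\theta)\le\phi(R_i(\theta))$ for all problems, agents and profiles. It is *stabilizing* if every problem has a profile in which all agents meet their tolerances under $R'$, and none would after lowering her own contribution.

**Theorem 4.** *There is a stabilizing learner with guarantee $\phi(x)=h(x)/2$. Every guarantee of every stabilizing learner satisfies $\phi(x)\ge(1-o(1))\,h(x)/2$ as $x\to0$.*

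The learner adds just enough noise to make its error equal to half the posterior entropy. The proof is in Appendix B.

## 5 Structural and Algorithmic Perspectives

### 5.1 Collaborations with Few Agents

The construction for Theorem 2 uses many agents. For exact equilibria, three are enough.

**Theorem 5.** *Every problem with two agents has a stable equilibrium. If $L$ is not a multiple of $H$, there is a problem with three agents, six points and a common tolerance that has none.*

The proof, in Appendix C, turns a violation of the chain rule into the cyclic dependence used by Blum et al. (2021).

### 5.2 Finding Equilibria

The distortion also separates fast convergence from computational hardness.

**Theorem 6.** *Fix a loss and $\alpha\ge1$, and consider problems with a common tolerance $\epsilon$.*

*(a) Suppose $\alpha>\kappa$, and let $\gamma=1-\kappa/\alpha$ and $\tau=\epsilon/b$. Start from $\theta=0$. In any order, let an agent add a sample if $R_i^H(\theta)>\tau$, or drop one if $\theta_i\ge1$ and $R_i^H(\theta-e_i)\le(1-\gamma)\tau$. This process stops at an $\alpha$-stable equilibrium after at most $2H(f)/(\gamma\tau)$ moves.*

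*(b) Suppose $\alpha<\kappa$. It is NP-hard to distinguish problems that have a stable equilibrium from problems that have no $\alpha$-stable equilibrium. This holds with point-mass agents, an explicitly listed prior and polynomially bounded $1/\epsilon$.*

We prove this in Appendix D. Part (a) tracks the potential of Lemma 1. Part (b) attaches a copy of the square to each clause of a formula.

## 6 Conclusion

With indivisible samples and fixed marginals, the loss determines how stable a Bayesian collaboration can be guaranteed to be. The exact threshold is the distortion between its Bayes risk and Shannon entropy. Two questions remain for classification error: the second-order term in Theorem 3, and the best approximation factor as a function of the number of agents.

## A Proof of Lemma 2

Since $\alpha<\kappa$, there are distributions $p$ and $q$, neither a point mass, with
$$L(p)/H(p)>\alpha L(q)/H(q).$$
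By continuity within the face containing $q$, we may take $q$ rational. Choose $\rho,\beta_1,\beta_2>0$ with
$$\rho L(p)>\alpha L(q),\qquad \rho H(p)<\beta_1<\beta_2<H(q).$$
Let $Z\sim q^n$ and $n'=\lfloor\rho n\rfloor$. All asymptotics below are as $n\to\infty$.

**Simulating $p^{n'}$.** We use the standard interval method (see Han and Hoshi, 1997). By the law of large numbers, there are:

- a set $A$ of $q^n$-probability $1-o(1)$ whose elements each have positive probability at most $2^{-\beta_2n}$;
- a set $A'\subseteq(\operatorname{supp}p)^{n'}$ of $p^{n'}$-probability $1-o(1)$ with $|A'|\le2^{\beta_1n}$.

Represent the conditional laws on $A$ and $A'$ as two partitions of $[0,1)$ into intervals. Map each $z\in A$ to the element of $A'$ whose interval contains the left endpoint of $z$'s interval. Map all other $z$ to a fixed element of $A'$. Let $E$ be the image of $Z$.

Conditioned on $Z\in A$, each element of $A'$ receives the length of its interval, up to an error of $2^{-\beta_2n}/q^n(A)$. These errors sum to $o(1)$. Hence the law of $E$ is within total variation distance $\delta_n=o(1)$ of $p^{n'}$.

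**The output loss.** For every coordinate $j$, the triangle inequality through $p^{n'}$ gives
$$\mathbb E\,d_{\rm TV}\big(\mathrm{law}(E_j\mid E_{-j}),\,p\big)=d_{\rm TV}\big(\mathrm{law}(E_{-j},E_j),\ \mathrm{law}(E_{-j})\otimes p\big)\le2\delta_n.$$
By Markov's inequality, the conditional law of $E_j$ converges to $p$ in probability, uniformly in $j$. This law is supported within $\operatorname{supp}p$, and the restriction of $L$ to that face is continuous at $p$. Since $L\ge0$, we get $L(E_j\mid E_{-j})\ge L(p)-o(1)$ uniformly in $j$. For large $n$,
$$L_{\rm out}\ge n\big(\rho L(p)-o(1)\big)>\alpha nL(q)=\alpha L_{\rm in}.$$
Finally, pad $Z$ and $E$ with zeros to a common length $m\ge c$ that is a power of $c$. This changes neither loss. ∎

## B Proof of Theorem 4

**The learner.** Let $p\le1/2$ be the posterior probability of the less likely label. If $p=1/2$, output a fair coin. Otherwise, output a fair coin with probability $(h(p)-2p)/(1-2p)\in[0,1]$, and the more likely label with the remaining probability.

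The conditional error is exactly $h(p)/2$, so $R_i'=R_i^H/2\le h(R_i)/2$. Lemma 1 for cross-entropy with tolerances $2\epsilon_i$ shows that this learner is stabilizing.

**The lower bound.** Consider a stabilizing learner with guarantee $\phi$, and fix $\gamma\in(0,1)$. For $x>0$, let
$$\alpha=\frac{1-\gamma}2\log\frac1x,\qquad\epsilon=\alpha x.$$
For all small $x$ we have $1\le\alpha<\frac12\log(1/\epsilon)-2$. By Theorem 3, some problem with tolerance $\epsilon$ has no $\alpha$-stable equilibrium. Let $\theta$ be the learner's stable profile on this problem. It is feasible for the Bayes error, since $R_i(\theta)\le R_i'(\theta)\le\epsilon$.

Suppose $\phi(x)\le\epsilon$. Then every contributor satisfies
$$\phi\big(R_i(\theta-e_i)\big)\ge R_i'(\theta-e_i)>\epsilon\ge\phi(x).$$
As $\phi$ is non-decreasing, $R_i(\theta-e_i)>x=\epsilon/\alpha$. So $\theta$ is $\alpha$-stable, a contradiction.

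Therefore $\phi(x)>\frac{1-\gamma}2x\log(1/x)$ for all small $x$. The claim follows because $\gamma$ is arbitrary and $h(x)\sim x\log(1/x)$. ∎

## C Proof of Theorem 5

**Two agents.** Let $g_i(t)$ be the least contribution that meets agent $i$'s tolerance when the other agent contributes $t$. It is finite, because $\mathcal X$ is finite, $L$ is bounded and observed points incur no risk. It is also non-increasing in $t$. So $g_1\circ g_2$ is a non-decreasing map of $\{0,\dots,g_1(0)\}$ into itself, and has a fixed point $t$. The profile $(t,g_2(t))$ is stable.

**Three agents.** Suppose $\kappa>1$. By Theorem 2 with $\alpha=1$ and Lemma 1, $L$ violates the chain rule. So there is a pair of labels $(U,V)$ with
$$\Delta:=L(V)-L(V\mid U)\ >\ \Delta':=L(U)-L(U\mid V)\ \ge\ 0.$$
Take six points $x_t,x_t'$ for $t\in\mathbb Z_3$. Let the three pairs $(f(x_t),f(x_{t+1}'))$ be independent copies of $(U,V)$. Let $\mathcal D_t$ be uniform on $\{x_t,x_t'\}$.

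With no samples, each agent has risk $\bar R=(L(U)+L(V))/2\ge\Delta/2$. With one sample from agent $t$, the risks are
$$R_t(e_t)=\bar R/2,\qquad R_{t+1}(e_t)=\bar R-\Delta/4,\qquad R_{t-1}(e_t)=\bar R-\Delta'/4.$$
Set $\epsilon=\bar R-\Delta/4\ge\bar R/2>0$. A single sample from agent $t$ then satisfies agents $t$ and $t+1$, but not agent $t-1$.

So every feasible profile has at least two samples. It follows that for some $t$, either $\theta_t\ge2$, or both $\theta_t\ge1$ and $\theta_{t-1}\ge1$. In both cases agent $t$ can drop a sample and still meet her tolerance. ∎

## D Proof of Theorem 6

**Part (a).** Let $\Psi$ be the potential of Lemma 1 for cross-entropy. It is an average of joint entropies of labels, so $\Psi\le H(f)$, and $\Psi(0)=0$. After $n_+$ additions and $n_-\le n_+$ removals, equation (2) gives
$$H(f)\ \ge\ \tau n_+-(1-\gamma)\tau n_-\ \ge\ \gamma\tau n_+.$$
This bounds the number of moves by $2H(f)/(\gamma\tau)$. When no move is available, every agent has $R_i(\theta)\le b\tau=\epsilon$. Every contributor also has $R_i(\theta-e_i)>a(1-\gamma)\tau=\epsilon/\alpha$.

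**Part (b).** Take a 3CNF formula. After eliminating pure literals, we may assume that it is nonempty and that each variable occurs with both signs. Build a network with:

- one vertex for each occurrence of a literal;
- an edge between every two complementary occurrences;
- a copy of the square for each clause, with an arc from each occurrence in the clause to vertex 0 of that square.

Each vertex has exactly one outgoing arc. Apply Lemma 3 with the converter of Lemma 2 and the parameters (4).

The converter and the numbers $d$ and $\eta$ depend only on the loss and $\alpha$. The variable $\omega$ needs $\log_cN+O(1)$ digits, so the seeds have $O(N^3)$ labelings. Each of these admits a constant number of labelings of the blocks. The prior can therefore be listed in polynomial time, and $1/\epsilon=O(N)$.

Suppose the formula has a satisfying assignment. Let $K$ consist of the true occurrences and vertex 1 of every square. The suppliers of a true occurrence are false occurrences, and the suppliers of vertex 1 are vertices 0 and 3. So no member of $K$ has a supplier in $K$.

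Each false occurrence and each vertex 0 has a true occurrence as a supplier. Vertices 2 and 3 have vertex 1 as a supplier. Thus $K$ is a kernel, and the problem has a stable equilibrium.

Conversely, suppose the problem has an $\alpha$-stable equilibrium. If all occurrences in some clause were full, its square would obey the three rules of the isolated square, which Section 3.3 showed to be impossible. So every clause has an occurrence that is not full. By Rule 1, no two such occurrences are complementary. Setting their literals to true satisfies the formula. ∎
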